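# Which Solution Does a Physics Informed Neural Network Learn? Convergence for ReLU^k and Generic Divergence for Analytic Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poisson's equation with Dirichlet data on only part of the boundary has infinitely many solutions. We ask which of them a neural network learns. For infinitely wide shallow ReLU$^k$ networks in the kernel regime, gradient flow obeys the Sobolev estimates of a well-posed Dirichlet problem, uniformly in training time. It therefore converges to one distinguished solution, even when no solution has finite network norm. For tanh, GELU and similar analytic activations with bounded initial weights, the opposite happens. The loss tends to zero, but for generic smooth data the network comes arbitrarily close to *every* smooth solution, up to a linear term. The same holds for finite networks of any depth selected by vanishing weight decay. Along other times the gradient flow grows almost like $\sqrt t$, the largest possible rate. On a rectangle it is generically unbounded even for Laplace's equation.

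**Keywords:** Implicit bias, Physics Informed Neural Networks, Laplace's equation, Incomplete boundary data, Universality

## 1. Introduction

A Physics Informed Neural Network (PINN) [15] is trained to satisfy a differential equation together with the available boundary data. Often these data do not determine the solution, for instance when a half-space is cut down to a computational window. The training algorithm then has to choose.

Vaishampayan [18] studied this choice numerically for Laplace's equation on $(-1,1)\times(0,1)$, with the values $\mathrm{ReLU}^2(x_1)$ prescribed on the bottom edge. He conjectured that the trained network is close to an explicit solution plus $\lambda_1y+\lambda_2x_1y$, and left the remainder open. The related papers [6, 19, 20] determine what shallow networks can represent or approximate in such problems. We address the question that remains: *does training select a solution at all, and if so, which one?*

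The classical answer for linear models is that gradient descent finds the solution of least norm [7]. It requires a solution of finite norm, and the example of [18] has none. For the analytic activations considered here, generic smooth data have none either. The classical theory then says only that the coefficients diverge. We determine what happens to the function.

- With ReLU$^k$ activation, the network converges to a solution which does not depend on the weighting of the loss (Theorem 1). This covers the boundary value problem of [18].
- With analytic activation and generic smooth data, the network accumulates at every smooth solution, up to a linear term (Theorem 7). This holds for gradient flow, for the adaptive loss of [18], and for weight decay at any depth.
- With analytic activation, gradient flow generically blows up at the maximal rate (Theorem 8). Blow-up also occurs for generic boundary values with zero source term (Theorem 9).

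Jiang, Sirignano and Cohen [11] prove that the loss of a wide PINN tends to zero. They deduce convergence of the network when the differential operator has a bounded inverse. Our results show that without uniqueness this conclusion depends on the activation. Convergence for rough targets is known for kernel interpolation [14] and for uniquely solvable equations [2], and parameters can escape while functions converge [21]. For incomplete data, a solution can be selected by an explicit Sobolev penalty [5] or by optimal recovery [3]. We add no such device. The non-uniqueness caused by finitely many collocation points [5, 12] is a separate effect, since all our losses are exact integrals.

## 2. Wide Shallow Networks and Their Training

### 2.1. The Boundary Value Problem

Let $d\ge2$ and write $y=x_d$. Let $\Omega\subset\{y>0\}$ be a bounded Lipschitz domain. Let $\Sigma\subset\partial\Omega$ be a Lipschitz domain in the hyperplane $\{y=0\}$, near each point of which $\Omega$ coincides with the half-space. We consider
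$$Au:=(-\Delta u|_\Omega,\ u|_\Sigma)=(f,g)=:F.\tag{1}$$
Solutions are not unique, since $A$ annihilates $\operatorname{Im}(x_1+iy)^n$ for every $n\ge 1$. By *the rectangle* we mean $\Omega=(-1,1)\times(0,1)$ with $\Sigma$ its bottom edge.

Fix $\beta>0$ and give $Y=L^2(\Omega)\times L^2(\Sigma)$ the norm $\|(f,g)\|_Y^2=\|f\|^2+\beta\|g\|^2$. The PINN loss is $\|Au-F\|_Y^2$. The smooth data form the Fréchet space $\mathcal D=C^\infty(\overline\Omega)\times C^\infty(\overline\Sigma)$. A property is *generic* if it holds outside a meagre set.

We write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^d)$ or $H^s(\mathbb R^{d-1})$. Choose a bounded smooth domain between $\Omega$ and the half-space which agrees with the half-space near $\overline\Sigma$. Solving the Dirichlet problem there and extending the solution gives the following facts for $s\geq 2$.

- **(S1)** Every $F\in\mathcal D$ equals $Av$ for some $v\in C_c^\infty(\mathbb R^d)$.
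- **(S2)** There is a bounded operator $E:H^{s-2}(\mathbb R^d)\to H^s(\mathbb R^d)$ with $AEf=(f|_\Omega,0)$.
- **(S3)** For $q\in C_c^\infty(\Sigma)$ there is $v$ with $Av=(0,q)$ and $\|v\|_s\le C\|q\|_{s-1/2}$.

### 2.2. Gradient Flow

Let $\sigma$ be the activation and $\rho$ the distribution of the initial inner parameters $(w,b)\in\mathbb R^{d+1}$. We use the two standard infinite-width models $u(x)=\int a(w,b)\cdot\Phi(x;w,b)\,d\rho$, with $a\in L^2(\rho)$.

- In the *outer model*, only the outer weights are trained, and $\Phi=\sigma(w\cdot x+b)$.
- In the *tangent model*, all weights are trained in the scaling of [10, 11], and $\Phi=\big(\sigma(w\cdot x+b),\ \sigma'(w\cdot x+b)\,x,\ \sigma'(w\cdot x+b)\big)$.

The represented functions, normed by the least $\|a\|_{L^2(\rho)}$, form a Hilbert space $\mathcal H$ with reproducing kernel $\mathcal K(x,\tilde x)=\int\Phi(x)\cdot\Phi(\tilde x)\,d\rho$. In all cases below, $A:\mathcal H\to Y$ is bounded and has dense range. Gradient flow of half the loss, started at $a=0$, is
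$$\dot u_t=-A^*(Au_t-F),\qquad u_0=0.\tag{2}$$
Put $T=AA^*$ and $\varphi_t(\lambda)=(1-e^{-t\lambda})/\lambda$. Then $u_t=S_tF:=A^*\varphi_t(T)F$, and the spectral theorem gives
$$\|S_t\|\le\sqrt t,\qquad S_tA=I-e^{-tA^*A},\qquad \|Ae^{-tA^*A}\|\le t^{-1/2},\qquad I-AS_t=e^{-tT}.\tag{3}$$
In particular, the loss tends to zero for every $F\in Y$. If $F\in A(\mathcal H)$, then $u_t$ converges in $\mathcal H$ to the solution $A^\dagger F$ of least norm. Otherwise $\|u_t\|_{\mathcal H}\to\infty$, by weak compactness.

## 3. Implicit Bias with ReLU^k Activation

In this section $\sigma=\mathrm{ReLU}^k$, and $\rho$ is rotation invariant with a finite, non-zero moment of order $2k$. We take
$$k\ge2,\ \ s=k+\tfrac{d+1}2\quad\text{(outer model)},\qquad\qquad k\ge3,\ \ s=k+\tfrac{d-1}2\quad\text{(tangent model)}.$$

**Theorem 1.** *Let $\frac12<r\le s$ and let $Z\subset\Sigma$ be compact. For all $g\in H^{r-1/2}(\mathbb R^{d-1})$ supported in $Z$,*
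$$\sup_{t>0}\|S_t(0,g)\|_{H^r(\Omega)}\le C\|g\|_{r-1/2}.\tag{4}$$
*For $F=F_0+(0,g)$ with $F_0\in\mathcal D$, the flow (2) converges in $H^r(\Omega)$ to a solution $u_\infty$ of (1). Moreover,*
$$u_\infty=\lim_{n\to\infty}A^\dagger\big(F_0+(0,g_n)\big)\quad\text{in }H^r(\Omega)$$
*whenever $g_n\to g$ in $H^{r-1/2}$ and the $g_n$ are smooth and supported in a fixed compact subset of $\Sigma$. In particular, $u_\infty$ does not depend on $\beta$.*

For the rectangle and $F=(0,\mathrm{ReLU}^2(x_1))$, the explicit solution of [18] is
$$u^*=\operatorname{Re}z^2-\tfrac1\pi\operatorname{Im}(z^2\log z),\qquad z=x_1+iy.$$

**Corollary 2.** *For these data $\|u_t\|_{\mathcal H}\to\infty$, but $u_t\to u_\infty$ in $C^{1,\alpha}(\overline\Omega)$ for every $\alpha<1$. On the upper unit half-disc,*
$$u_\infty=u^*+\lambda_1y+\lambda_2x_1y+\sum_{n\ge3}c_n\operatorname{Im}z^n,$$
*with real coefficients independent of $\beta$.*

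Thus the two correctors proposed in [18] are the first terms of a convergent expansion. The Hölder range is optimal, because $u^*$ has unbounded second derivatives at the origin.

### 3.1. The Kernel

The Sobolev description of $\mathcal H$ is known [1, 13]. We also need that the kernel is pseudodifferential. Fix $\eta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $\overline\Omega$, and let $K$ be the operator with kernel $\eta(x)\mathcal K(x,\tilde x)\eta(\tilde x)$.

**Lemma 3.** *$K$ is a pseudodifferential operator of order $-2s$. There is $c_0>0$ such that $\langle K\mu,\mu\rangle\ge c_0\|\mu\|_{-s}^2$ for all $\mu\in H^{-s}$ supported in $\overline\Omega$.*

*Proof.* Let $\mathcal K_k$ be the kernel of the outer model. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $p(x)=(x,1)/\langle x\rangle$. The map $p$ is a diffeomorphism onto an open hemisphere of $S^d$. By homogeneity,
$$\mathcal K_k(x,\tilde x)=c\,\langle x\rangle^k\langle\tilde x\rangle^k\int_{S^d}\sigma(\theta\cdot p(x))\,\sigma(\theta\cdot p(\tilde x))\,d\theta .$$
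The integral is the kernel of an operator on $S^d$ which multiplies spherical harmonics of degree $n$ by $\kappa_n^2$. The Funk–Hecke coefficients $\kappa_n$ are computed in [1, Appendix D]. They are non-zero for $n\le k$. For $n>k$ they vanish if $n-k$ is even, and otherwise
$$|\kappa_n|=c_{d,k}\,\frac{\Gamma((n-k)/2)}{\Gamma((n+k+d+1)/2)}.$$

Hence there is a positive symbol $m$ of order $-(2k+d+1)$, comparable to $(1+n)^{-(2k+d+1)}$, with $m(n)=\kappa_n^2$ whenever $n-k$ is odd. Let $\Lambda=(-\Delta_{S^d}+\frac{(d-1)^2}4)^{1/2}-\frac{d-1}2$, which acts as $n$ in degree $n$, and let $\iota$ be the antipodal reflection. The operator on the sphere is
$$\tfrac12\,m(\Lambda)\big(I+(-1)^{k+1}\iota\big)$$
plus a non-negative operator of finite rank with smooth kernel.

A symbol of a first-order elliptic self-adjoint operator on a compact manifold is a pseudodifferential operator of the order of that symbol [17]. This applies to $m(\Lambda)$. The kernel of $m(\Lambda)\iota$ is singular only at antipodal pairs, so it is smooth on the open hemisphere. This proves the first claim. The quadratic form on the sphere dominates $\|\mu+(-1)^{k+1}\iota\mu\|^2_{H^{-s}}$. For $\mu$ supported in a fixed compact subset of the hemisphere, multiplication by a cutoff shows that this dominates $\|\mu\|_{H^{-s}}^2$.

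The tangent kernel is $\mathcal K_k+k^2(1+x\cdot\tilde x)\mathcal K_{k-1}$. Its terms are positive semidefinite and of order at most $-(2k+d-1)$, and one of them is $k^2\mathcal K_{k-1}$. Both claims follow. □

For $u\in\mathcal H$ and a test function $\psi$ we have $|\int\eta u\psi|\le\|u\|_{\mathcal H}\langle K\psi,\psi\rangle^{1/2}$. So restriction maps $\mathcal H$ boundedly into $H^s(\Omega)$. Conversely, let $v\in H^s(\mathbb R^d)$. Since $s>d/2$, the lower bound applies to sums of Dirac masses in $\overline\Omega$ and gives
$$\Big|\sum a_iv(x_i)\Big|\le C\|v\|_s\Big\|\sum a_i\mathcal K(\cdot,x_i)\Big\|_{\mathcal H}.$$
By the Riesz theorem, $v$ agrees on $\overline\Omega$ with an element of $\mathcal H$. With (S1), this yields $\mathcal D\subset A(\mathcal H)$.

Let $A':Y\to H^{-s}(\mathbb R^d)$ be the transpose of $A:H^s(\mathbb R^d)\to Y$. Its values are supported in $\overline\Omega$. The reproducing property gives $A^*\phi=KA'\phi$ on $\overline\Omega$, and so $T=AKA'$.

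### 3.2. Regularity Uniformly in Training Time

We prove (4) by moving the problem along $\Sigma$. Obtaining regularity from smooth dependence on localized translations is a known device, see [8]. The difficulty here is that these translations perturb $A$, and the flow amplifies errors in $A$ without bound as $t\to\infty$. We use (S2) to transfer the whole perturbation from $A$ to $K$, where it can be controlled uniformly.

*Proof of Theorem 1.* **Step 1: a resolvent bound.** Throughout, $z\ne0$ and $|\arg z|\le3\pi/4$, and all constants are independent of $z$. Let $\tilde K:H^{-s}\to H^s$ be symmetric with $\|\tilde K-K\|\le c_0/2$. We claim that
$$\|A'(z+A\tilde KA')^{-1}A\|_{H^s\to H^{-s}}\le 2\sqrt2/c_0.\tag{5}$$
Put $\phi=(z+A\tilde KA')^{-1}Av$ and $\mu=A'\phi$. Then
$$z\|\phi\|_Y^2+\langle\tilde K\mu,\bar\mu\rangle=\langle v,\bar\mu\rangle .$$
Since $|za+b|\ge b/\sqrt2$ for $a,b\ge0$, Lemma 3 gives (5).

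**Step 2: translations.** Choose $\chi_0,\chi\in C_c^\infty(\Sigma)$ with $\chi_0=1$ on $Z$ and $\chi=1$ near $\operatorname{supp}\chi_0$. Choose $\vartheta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $\operatorname{supp}\chi$, and supported in an open set where $\Omega$ and $\Sigma$ coincide with the half-space and its boundary.

Fix $j<d$. The flow $\Psi_\tau$ of the vector field $\vartheta e_j$ preserves $\Omega$ and $\Sigma$. Define
$$V_\tau v=(\det D\Psi_\tau)^{1/2}\,v\circ\Psi_\tau .$$
This is a strongly continuous group on every Sobolev space. Its generator is $X=\vartheta\partial_j+\frac12(\partial_j\vartheta)$, and its transpose is $V_{-\tau}$. Only the coordinate $x_j$ moves, so $\det D\Psi_\tau$ is also the Jacobian of $\Psi_\tau|_\Sigma$. The same formula therefore defines a unitary group $U_\tau$ on $Y$.

Set
$$J_\tau=I+E(\Delta-V_\tau\Delta V_{-\tau}),\qquad K_\tau=J_\tau V_\tau KV_{-\tau}J_\tau' .$$
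By (S2) we have $U_\tau A=AJ_\tau V_\tau$. Consequently
$$A'U_{-\tau}=V_{-\tau}J'_\tau A',\qquad U_\tau TU_{-\tau}=AK_\tau A'.$$
With $M_\tau=A'(z+AK_\tau A')^{-1}A$, it follows that
$$A'(z+T)^{-1}U_{-\tau}Av=V_{-\tau}J_\tau'M_\tau v.\tag{6}$$

The operator $\Delta-V_\tau\Delta V_{-\tau}$ has order two, with compactly supported coefficients that are smooth in $(\tau,x)$. So $J_\tau$ is smooth in $\tau$ in the operator norm of $H^s$. The $m$-th derivative of $V_\tau KV_{-\tau}$ is $V_\tau\operatorname{ad}_X^m(K)V_{-\tau}$. By Lemma 3, every iterated commutator $\operatorname{ad}_X^m(K)$ has order $-2s$. Hence $K_\tau:H^{-s}\to H^s$ is smooth in operator norm, and $K_0=K$.

For small $\tau$, (5) therefore bounds $M_\tau$. The resolvent identity gives
$$\partial_\tau M_\tau=-M_\tau(\partial_\tau K_\tau)M_\tau .$$
By induction, every $\tau$-derivative of $M_\tau:H^s\to H^{-s}$ at $\tau=0$ is bounded independently of $z$.

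Let $q$ be smooth and supported in $\operatorname{supp}\chi$, and take $v$ from (S3). For small $\tau$ we have $U_{-\tau}Av=(0,q(\cdot-\tau e_j))$. Differentiate (6) $m$ times at $\tau=0$. Each derivative falling on $V_{-\tau}$ costs one Sobolev order, and the others cost none. Thus
$$\|A'(z+T)^{-1}(0,\partial_j^mq)\|_{-s-m}\le C_m\|q\|_{s-1/2}\qquad(m\ge0).\tag{7}$$

**Step 3: general boundary values.** Let $m\ge2$ be even, let $P=1+\sum_{j<d}(-i\partial_j)^m$, and let $g\in C_c^\infty(\mathbb R^{d-1})$. Then
$$\chi_0g=P\big(\chi P^{-1}\chi_0g\big)-[P,\chi]P^{-1}\chi_0g .$$
The operator $\chi P^{-1}\chi_0$ has order $-m$. The operator $[P,\chi]P^{-1}\chi_0$ is smoothing, because the coefficients of $[P,\chi]$ vanish near $\operatorname{supp}\chi_0$. Applying (7), with $m$ or with no derivatives, to each term gives
$$\|KA'(z+T)^{-1}(0,\chi_0g)\|_{s-m}\le C\|g\|_{s-m-1/2}.$$
This also holds for $m=0$, directly by (7). By interpolation, it holds with any $r\le s$ in place of $s-m$.

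Let $\gamma_t$ be the upward oriented boundary of $\{|\arg z|<3\pi/4,\ |z|>1/t\}$. The residue theorem gives
$$\varphi_t(T)=\frac1{2\pi i}\int_{\gamma_t}e^{tz}(z+T)^{-1}\frac{dz}z .$$
The integral $\int_{\gamma_t}|e^{tz}|\,|dz|/|z|$ is finite and independent of $t$. Since $S_t=KA'\varphi_t(T)$ on $\Omega$, we obtain
$$\|S_t(0,\chi_0g)\|_{H^r(\Omega)}\le C\|g\|_{r-1/2}.$$
For $r>\frac12$ this extends to all $g\in H^{r-1/2}$ by density, which proves (4).

**Step 4: convergence.** Put $F_n=F_0+(0,g_n)$. Since $F_n\in\mathcal D\subset A(\mathcal H)$, we have $S_tF_n\to A^\dagger F_n$ in $H^r(\Omega)$ as $t\to\infty$. By (4), $S_tF_n\to S_tF$ in $H^r(\Omega)$ as $n\to\infty$, uniformly in $t$. So both iterated limits exist and agree. The limit solves (1), because the trace is continuous on $H^r(\Omega)$. Finally, $A^\dagger F_n$ does not involve $\beta$. □

*Proof of Corollary 2.* The function $\mathrm{ReLU}^2$ is smooth near $\pm1$ and lies in $H^{r-1/2}(\Sigma)$ exactly when $r<3$. As $s\ge7/2$, the data are not in $A(\mathcal H)$, while Theorem 1 applies for every $r\in(\frac12,3)$. Sobolev embedding gives convergence in $C^{1,\alpha}$. The harmonic function $u_\infty-u^*$ vanishes on $\Sigma$. Its odd reflection is harmonic in the unit disc, which gives the expansion. □

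## 4. Implicit Bias with Analytic Activation

Write $\Xi_c=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<c(1+|\operatorname{Re}\zeta|)\}$. In this section we make two assumptions.

- The activation $\sigma$ is not a polynomial, and it extends holomorphically to some $\Xi_c$ with $|\sigma(\zeta)|\le C(1+|\zeta|)$.
- The law $\rho$ has a compactly supported density which is bounded below near the origin.

We call $\sigma$ *bounded* if it is bounded on $\Xi_c$. Bounded examples are tanh, the logistic function, arctan and erf. Unbounded examples are softplus, SiLU and GELU. After decreasing $c$, Cauchy's estimates show that each derivative of $\sigma$ of positive order is bounded on $\Xi_c$.

The usual uniform initialization on a cube is allowed. The uniform law on a centred ball is allowed both here and in Section 3, so the contrast between the two sections comes from the activation alone. All results on the flow hold in both models.

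### 4.1. Rigidity and Approximation

Elements of $\mathcal H$ extend holomorphically to a fixed tube around $\mathbb R^d$, where $|u(x)|\le C\|u\|_{\mathcal H}(1+|x|)$. Bounded subsets of $\mathcal H$ are therefore precompact in $C^\infty(\overline\Omega)$.

**Lemma 4.** *If $u$ is real analytic on $\mathbb R^d$, grows at most linearly and satisfies $Au=0$, then $u\in\mathbb Ry$. If in addition $u\in\mathcal H$ and $\sigma$ is bounded, then $u=0$.*

*Proof.* By analyticity, $u$ is harmonic on $\mathbb R^d$. By Liouville's theorem it is affine, and it vanishes on $\Sigma$. If $\sigma$ is bounded, Cauchy's estimate gives $\sigma'(\xi)\to0$ as $\xi\to\pm\infty$. Dominated convergence then gives $\mathcal K(ye_d,ye_d)=o(y^2)$, so the function $y$ is not in $\mathcal H$. □

**Lemma 5.** *For every polynomial $p$ of degree $n$ there are $v_N\in\mathcal H$ such that, for all $m$ and all large $N$,*
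$$\|v_N\|_{\mathcal H}\le C_pN^{2n+d},\qquad\|v_N-p\|_{C^m(\overline\Omega)}\le C_{p,m}e^{-N}.$$
*Both $\mathcal H$ and the finite networks with one hidden layer are dense in $C^\infty(\overline\Omega)$.*

*Proof.* It suffices to treat $p=x^\alpha$ with $|\alpha|=n$. Let $x$ range over a fixed complex ball containing $\overline\Omega$. There is $\delta_0>0$ such that $w\mapsto\sigma(w\cdot x+b)$ is holomorphic and uniformly bounded for complex $|w|\le\delta_0$ and real $|b|\le1$. Take $I=[-\delta,\delta]\subset[-1,1]$ so small that $|w|\le e^{-2}\delta_0$ on $I^d$ and the density of $\rho$ is bounded below on $I^{d+1}$. On $I^d$, the Taylor polynomial in $w$ of degree $N$ has error $O(e^{-2N})$.

For polynomials $q$ of degree at most $N$, the Markov and Nikolskii inequalities give
$$|\partial^\alpha q(0)|\le CN^{2n}\|q\|_{L^\infty(I^d)}\le CN^{2n+d}\|q\|_{L^2(I^d)}.$$
Let $a_N$ be the polynomial representing this functional in $L^2(I^d)$. For $N\ge n$,
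$$\int_{I^d}a_N(w)\,\sigma(w\cdot x+b)\,dw=x^\alpha\sigma^{(n)}(b)+O(N^{2n+d}e^{-2N}).$$
Since $\sigma$ is analytic and not a polynomial, $\sigma^{(n)}\not\equiv0$ on $I$. Multiply by $\sigma^{(n)}(b)/\|\sigma^{(n)}\|^2_{L^2(I)}$ and integrate over $b\in I$. This defines $v_N$, and Cauchy's estimates give the $C^m$ bounds. Polynomials are dense in $C^\infty(\overline\Omega)$, and Riemann sums for $v_N$ are finite networks. □

We also consider finite fully connected networks $u_\theta=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1$, with affine maps $T_l$ of any sizes. Here $|\theta|$ is the Euclidean norm of all weights and biases.

**Lemma 6.** *Consider a sequence of such networks, of arbitrary depths and widths, for which $|\theta|$ and $\|u_\theta\|_{L^2(\Sigma)}$ are bounded. A subsequence converges in $C^\infty(\overline\Omega)$ to a function which is real analytic and Lipschitz on $\mathbb R^d$.*

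*Proof.* Let $B\ge1$ bound $|\sigma'|$ on $\{|\operatorname{Im}\zeta|<c\}$, and let $W_l$ be the weight matrices. Since $a\le e^{a^2}$, every product $\prod_{l\le j}B\|W_l\|$ is at most $M:=\exp(B^2\sup|\theta|^2)$.

Suppose $|\operatorname{Im}x|<c/M$. By induction over the layers, each vector of pre-activations differs from its value at $\operatorname{Re}x$ by less than $c$. So all the networks are holomorphic and $M$-Lipschitz on this tube. The bound on $\Sigma$ makes them locally uniformly bounded, and Montel's theorem applies. □

### 4.2. Accumulation at Every Solution

We treat three training procedures. Each produces functions $u_t$ from the data $F$.

**(a) Gradient flow** (2).

**(b) Gradient flow with the adaptive weights of [18].** Each term of the loss is weighted by its current share of the total. This gives $\dot u_t=-A^*G(Au_t-F)$ and $u_0=0$, where
$$G(r_1,r_2)=\frac{(\|r_1\|^2r_1,\ \|r_2\|^2r_2)}{\|r_1\|^2+\|r_2\|^2},\qquad G(0)=0,$$
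with the norms inherited from $Y$.

**(c) Weight decay of strength $1/t$.** Fix any class of finite networks which is dense in $C^\infty(\overline\Omega)$. Examples are all networks with one hidden layer, or all networks of all depths. Let $u_t=u_\theta$ for any $\theta$ in the class at which
$$t\|Au_\theta-F\|_Y^2+|\theta|^2$$
is within $1$ of its infimum.

Procedure (c) involves no linearization, and density of the class implies that its loss tends to zero.

**Theorem 7.** *For each of these procedures, generic $F\in\mathcal D$ has the following property. For every solution $v\in C^\infty(\overline\Omega)$ of (1), there are $t_j\to\infty$ and $c_j\in\mathbb R$ with*
$$u_{t_j}-c_jy\longrightarrow v\quad\text{in }C^\infty(\overline\Omega).$$
*In (a) and (b) with bounded $\sigma$, one can take $c_j=0$. In (c), the exceptional set does not depend on the choice of near-minimizers.*

So for tanh, a single gradient flow trajectory accumulates at every point of an infinite-dimensional solution space. The reason is that training recovers each analytic network from its data, while such networks approximate every solution. The Baire argument that exploits this is modelled on the universality criterion in [9].

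*Proof.* Let $\mathcal P=\{0\}$ in (a) and (b) with bounded $\sigma$, and let $\mathcal P=\mathbb Ry$ otherwise. By a *teacher* we mean an element of $\mathcal H$ in (a) and (b), and a network of the given class in (c). Teachers are dense in $C^\infty(\overline\Omega)$. We first prove the following statement.

$(*)$ *Let $v$ be a teacher and $O\subset C^\infty(\overline\Omega)$ an open neighbourhood of $v$. There are arbitrarily large $t$ for which $Av$ has a neighbourhood $W\subset\mathcal D$ such that every output $u_t$ with data in $W$ lies in $O+\mathcal P$.*

In (a) put $G(r)=r$. In both (a) and (b), $G$ is Lipschitz and $\langle G(r),r\rangle_Y\ge\frac12\|r\|_Y^2$. For $F=Av$ this gives
$$\frac d{dt}\|u_t-v\|_{\mathcal H}^2\le-\|A(u_t-v)\|_Y^2 .$$
So $u_t$ is bounded in $\mathcal H$, and $Au_{t_j}\to Av$ along some sequence $t_j\to\infty$. A subsequence converges weakly in $\mathcal H$ and strongly in $C^\infty(\overline\Omega)$. By Lemma 4 the limit lies in $v+\mathcal P$. Hence $u_t$ lies in the open set $O+\mathcal P$ for arbitrarily large $t$. For fixed $t$, the output is continuous in $F$ by Grönwall's inequality. This proves $(*)$ in these cases.

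In (c), let $v=u_{\theta_*}$ and $W_t=\{F\in\mathcal D:\|F-Av\|_Y^2<1/t\}$. Every output with data in $W_t$ satisfies
$$t\|Au_\theta-F\|_Y^2+|\theta|^2\le|\theta_*|^2+2 .$$
If $(*)$ failed, there would be such outputs outside $O+\mathcal P$ along a sequence $t\to\infty$. Their parameter norms are bounded and $Au_\theta\to Av$. By Lemmas 6 and 4, a subsequence converges to a point of $v+\mathcal P$, which is a contradiction.

Now let $(O_i)$ be a countable base of $C^\infty(\overline\Omega)$. Let $W_{i,n}$ be the union of all open sets $W\subset\mathcal D$ for which, at some time $t>n$, all outputs with data in $W$ lie in $O_i+\mathcal P$. By $(*)$, the open set $W_{i,n}$ contains $Av$ for every teacher $v\in O_i$. Since teachers are dense and $A$ is continuous,
$$A(O_i)\subset\overline{W_{i,n}}.$$

The set $\bigcup_{i,n}\partial W_{i,n}$ is meagre. Take $F$ outside it, and let $v$ be any smooth solution of $Av=F$. Whenever $v\in O_i$, we have $F\in\overline{W_{i,n}}$ and hence $F\in W_{i,n}$, for every $n$. Letting $O_i$ shrink to $v$ and $n\to\infty$ proves the theorem. □

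*Remark.* The proof uses the equation only through the continuity of $A$ and Lemma 4. Consider the heat equation on a window without lateral conditions, that is, $Au=(\partial_yu-\sum_{j<d}\partial_j^2u,\ u|_\Sigma)$ on $\Sigma\times(0,1)$. An analytic solution of $Au=0$ has vanishing Taylor series on $\Sigma$. Theorem 7 therefore holds for this problem too, with $c_j=0$ in all cases.

### 4.3. The Rate of Blow-Up

By (3), the flow (2) satisfies $\sup_\Omega|u_t|\le C\sqrt t\,\|F\|_Y$. This exponent cannot be lowered, even for smooth data.

**Theorem 8.** *For generic $F\in\mathcal D$, the flow (2) satisfies*
$$\limsup_{t\to\infty}\ t^{-\gamma}\sup_B|u_t|=\infty$$
*for every ball $B\subset\Omega$ and every $\gamma<\frac12$. The same holds almost surely under any centred Gaussian measure on $Y$ whose Cameron–Martin space contains $\mathcal D$.*

*Proof.* By countability we may fix $B$ and $\gamma\in(0,\frac12)$. Choose distinct $p,p'\in B$ which differ only in the first coordinate. Put $\psi(u)=u(p)-u(p')$ and $\ell_t=\psi\circ S_t$. Consider the Borel linear subspace
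$$\mathcal Z=\Big\{F\in Y:\ \sup_{t\ge1}t^{-\gamma}|\ell_t(F)|<\infty\Big\}.$$
Suppose that $\mathcal Z\cap\mathcal D$ is not meagre, or that $\mathcal Z$ has positive Gaussian measure. A measurable linear subspace of positive measure contains the Cameron–Martin space [4, Sections 2.4–2.5]. In either case, the Banach–Steinhaus theorem gives $m$ and $C$ with
$$|\ell_t(F)|\le Ct^\gamma\|F\|_{C^m}\qquad(F\in\mathcal D,\ t\ge1).\tag{8}$$

Let $h\in\mathcal H$ represent $\psi$, and put $h_t=e^{-tA^*A}h$. Since $\psi(y)=0$, Lemma 4 shows that $h\perp\ker A$. Hence $h_t\to0$ in $\mathcal H$. By (3),
$$\ell_t(Av)=\psi(v)-\langle v,h_t\rangle_{\mathcal H}\qquad(v\in\mathcal H).\tag{9}$$

Put $w_t=h_t-h_{2t}$. Then $\|Aw_t\|_Y\le Ct^{-1/2}$, and $Aw_t$ is bounded in every $C^M$. The Gagliardo–Nirenberg inequality gives $\|Aw_t\|_{C^m}\le C_\varepsilon t^{-1/2+\varepsilon}$ for each $\varepsilon>0$. By (8) and (9),
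$$\|w_t\|_{\mathcal H}^2=(\ell_{2t}-\ell_t)(Aw_t)\le Ct^{-2\nu}$$
for some $\nu>0$. Summing over the times $2^jt$ gives $\|h_t\|_{\mathcal H}\le Ct^{-\nu}$. Using (8) and (9) again,
$$|\psi(v)|\le Ct^\gamma\|Av\|_{C^m}+Ct^{-\nu}\|v\|_{\mathcal H}.$$
Insert the approximations $v_N$ of $x_1y$ from Lemma 5, and take $t=e^N$. Since $A(x_1y)=0$, the right side tends to zero. The left side tends to $|\psi(x_1y)|\ne0$, a contradiction. □

### 4.4. Laplace's Equation

The last two theorems let the source term vary. We now keep it equal to zero, as in [18]. This needs a different argument, because by Liouville's theorem the only harmonic teachers are affine.

**Theorem 9.** *On the rectangle there is a compact square $Q\subset\Omega$ such that, for generic $g\in C^\infty[-1,1]$, the flow (2) with data $(0,g)$ satisfies*
$$\limsup_{t\to\infty}\ \sup_Q|u_t|=\infty .$$
*The same holds for the data $(0,g_0+g)$ with any fixed $g_0\in L^2(-1,1)$, such as $\mathrm{ReLU}^2$.*

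*Proof.* **Step 1: polynomial data give polynomial solutions.** We claim that there is $C_0$ with the following property. If $g$ is a polynomial of degree $n\ge1$, then there are harmonic polynomials $p_t$ of degree at most $C_0n$ such that $u_t-p_t\to0$ uniformly on $\overline\Omega$. In this step, $C$ may depend on $g$.

Apply Lemma 5 to the solution $\operatorname{Re}g(x_1+iy)$ with $N=\lceil\log t\rceil$. This writes $(0,g)$ as $Av_N$ plus an error of norm $O(1/t)$. With $M_t=(\log t)^{2n+2}$, the bounds (3) give
$$\|u_t\|_{\mathcal H}\le CM_t,\qquad\|\Delta u_t\|_{L^2(\Omega)}\le CM_t\,t^{-1/2}.$$
Interpolation between $L^2$ and $C^1$ yields $|\Delta u_t|\le CM_t\,t^{-1/4}$ on $\Omega$.

We propagate this smallness far beyond $\Omega$. Let $x_0=(0,\frac12)$ and let $\omega$ be a unit vector. Since $\rho$ has compact support, there is $c'\in(0,\frac12)$ such that $w\cdot(x_0+\zeta\omega)+b\in\Xi_c$ for all $\zeta\in\Xi_{c'}$, all $\omega$ and all $(w,b)\in\operatorname{supp}\rho$. For suitable $C$, the function
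$$W(\zeta)=\frac{(\Delta u_t)(x_0+\zeta\omega)}{CM_t\,(\zeta+i)}$$
is therefore holomorphic and bounded by $1$ on $\Xi_{c'}$. It is bounded by $t^{-1/4}$ on $I=[-\frac14,\frac14]$.

The two-constants theorem [16] gives $|W|\le t^{-\varpi/4}$, where $\varpi$ is the harmonic measure of $I$ in $\Xi_{c'}\setminus I$. For real $|\zeta|\ge1$, this domain contains a disc about $\zeta$ of radius proportional to $|\zeta|$. Harnack's inequality along such discs gives
$$\varpi(\zeta)\ge c_1(1+|\zeta|)^{-\kappa}\qquad(\zeta\in\mathbb R),$$
where $c_1,\kappa>0$ depend only on $c'$. With $R=(\log t)^{1/(2\kappa)}$, we conclude that
$$|\Delta u_t|\le CM_tR\,e^{-c_2\sqrt{\log t}}\quad\text{on }B_R(x_0).$$

Let $h_t$ be harmonic in $B_R(x_0)$ and equal to $u_t$ on its boundary. The maximum principle gives $|u_t-h_t|\le R^2\sup_{B_R(x_0)}|\Delta u_t|\to0$, as well as $|h_t|\le CM_tR$. Let $p_t$ be the Taylor polynomial of $h_t$ at $x_0$ of degree $L=\lfloor2\kappa(2n+2)\rfloor+1$. It is harmonic, and interior derivative estimates give
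$$|h_t-p_t|\le CM_tR^{-L}\to0\quad\text{on }\overline\Omega .$$
The claim follows with $C_0=8\kappa+1$.

**Step 2: such polynomial solutions must be large.** For $0<\delta<\frac16$, put
$$Q'=[\tfrac12-2\delta,\,1-2\delta]\times[2\delta,\,\tfrac12+2\delta],\qquad Q=Q'+[-\delta,\delta]^2\subset\Omega .$$
The square $Q'$ has side $\frac12$ and exterior angles $3\pi/2$. By the Schwarz–Christoffel formula, the Green function of its exterior with pole at infinity is at most $C_1\operatorname{dist}(\cdot,Q')^{2/3}$, with an absolute constant $C_1$. The point $1+\delta\in\mathbb C$ has distance at most $4\delta$ from $Q'$. The Bernstein–Walsh inequality [16] therefore gives
$$|P(1+\delta)|\le\exp\big(C_1(4\delta)^{2/3}\deg P\big)\sup_{Q'}|P|\tag{10}$$
for every complex polynomial $P$. Fix $\delta$ so small that $C_0C_1(4\delta)^{2/3}<\sqrt\delta$.

Suppose that the flow is bounded on $Q$ for a non-meagre set of $g$. By Banach–Steinhaus, $\sup_t\sup_Q|S_t(0,g)|\le C\|g\|_{C^m}$ for some $m$ and all smooth $g$. Take the Chebyshev polynomial $g=T_n$, for which $\|T_n\|_{C^m}\le Cn^{2m}$.

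The polynomials $p_t$ from Step 1 are then bounded on $Q$, so their coefficients converge along a sequence $t\to\infty$. The limit $p$ is harmonic, has degree at most $C_0n$, and satisfies $|p|\le Cn^{2m}$ on $Q$, with $C$ independent of $n$. Since the loss tends to zero, $p(x_1,0)=T_n(x_1)$ on $\Sigma$, and hence on the whole real line.

The function $P=\partial_1p-i\partial_yp$ is a complex polynomial with $\operatorname{Re}P=T_n'$ on $\mathbb R$. The interior gradient estimate gives $|P|\le Cn^{2m}$ on $Q'$. Write $1+\delta=\cosh\xi$ with $\xi>0$, so that $\xi\ge\sqrt\delta$. By (10),
$$e^{(n-1)\sqrt\delta}\le\frac{n\sinh n\xi}{\sinh\xi}=T_n'(1+\delta)\le Cn^{2m}\exp\big(C_0C_1(4\delta)^{2/3}n\big).$$
This is false for large $n$.

Thus the smooth $g$ with bounded flow form a meagre subspace. By linearity, the smooth $g$ for which $g_0+g$ has bounded flow form either a translate of this subspace or the empty set. □

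## 5. Conclusion

Whether training selects a solution of an underdetermined elliptic problem depends on the activation. Wide ReLU$^k$ networks extend the least-norm rule continuously to boundary data for which no solution has finite norm. Analytic networks generically select nothing. They approach every smooth solution, up to a linear term, and the gradient flow becomes arbitrarily large in between. Neither the adaptive loss weights nor a vanishing weight decay produces a limit, and the decay of the loss does not reveal the problem.

Our gradient flow results concern continuous time, exact integrals and the infinite-width kernel regime. They do not cover the finite-width stochastic experiment of [18] itself. The divergence theorems give no estimate for the time at which the instability becomes visible. They also do not decide the behaviour for one prescribed datum, such as tanh activation with unperturbed $\mathrm{ReLU}^2$ boundary values.

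## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53, 2017.

[2] R. Baptista, E. Calvello, M. Darcy, H. Owhadi, A. M. Stuart, and X. Yang. Solving roughly forced nonlinear PDEs via misspecified kernel methods and neural networks. *arXiv:2501.17110*, 2025.

[3] P. Binev, A. Bonito, A. Cohen, W. Dahmen, R. DeVore, and G. Petrova. Solving PDEs with incomplete information. *SIAM Journal on Numerical Analysis*, 62, 2024.

[4] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[5] N. Doumèche, G. Biau, and C. Boyer. On the convergence of PINNs. *Bernoulli*, 31, 2025.

[6] W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *arXiv:2012.01484*, 2020.

[7] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

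[8] J. Escher, J. Prüss, and G. Simonett. A new approach to the regularity of solutions for parabolic equations. In *Evolution Equations*, Lecture Notes in Pure and Applied Mathematics 234. Dekker, 2003.

[9] K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. *Bulletin of the American Mathematical Society*, 36:345–381, 1999.

[10] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *Advances in Neural Information Processing Systems*, 31, 2018.

[11] D. Jiang, J. Sirignano, and S. N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. *arXiv:2305.06000*, 2023.

[12] A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. *arXiv:2601.07017*, 2026.

[13] X. Liu, T. Mao, and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. *arXiv:2505.00351*, 2025.

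[14] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constructive Approximation*, 24:175–186, 2006.

[15] M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *Journal of Computational Physics*, 378:686–707, 2019.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] R. S. Strichartz. A functional calculus for elliptic pseudo-differential operators. *American Journal of Mathematics*, 94:711–722, 1972.

[18] M. Vaishampayan. Shallow neural networks and Laplace's equation on the half-space with Dirichlet boundary data. *Pittsburgh Interdisciplinary Mathematics Review*, 1:59–70, 2024.

[19] M. Vaishampayan and S. Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective. *arXiv:2412.07728*, 2024.

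[20] S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. *arXiv:2607.25100*, 2026.

[21] E. Zuazua. The coercivity gap in neural PDE solvers: Parameter escape and functional convergence. *arXiv:2606.04018*, 2026.
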